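# Characterization of the Sets of Regularity of Convex Subdifferentials

Claude

*Autonomous unpublished manuscript*

We determine the sets of tilts at which the subdifferential of a convex function can be metrically subregular, strongly subregular and (strongly) metrically regular. For lower semicontinuous convex functions on $\mathbb{R}^n$ with surjective subdifferential, we give necessary and sufficient conditions for prescribing all these sets at once, together with the dimension of the solution set at each subregular tilt. In particular, the sets of tilts at which quadratic growth fails are exactly the $G_\delta$ sets of Lebesgue measure zero. For finite strictly convex functions in this class, the sets of points at which quadratic growth holds for some subgradient are exactly the dense $F_\sigma$ sets.

*Keywords:* Subdifferential, metric regularity, metric subregularity, quadratic growth, exceptional set, optimal transport

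*2020 Mathematics Subject Classification:* 49J52, 49J53, 26B25

## 1. Introduction

Let $\Gamma(\mathbb{R}^n)$ be the class of proper lower semicontinuous convex functions on $\mathbb{R}^n$. For $f\in\Gamma(\mathbb{R}^n)$ and a vector $v$, called a *tilt*, the minimizers of $f-\langle v,\cdot\rangle$ form the set
$$S(v):=(\partial f)^{-1}(v).$$
Aragón Artacho and Geoffroy [3] described four regularity properties of $\partial f$ through the quadratic growth of the tilted functions away from $S(v)$. Extensions to Banach spaces and to nonconvex functions followed in [4, 9]. The four properties are related by
$$\text{strong regularity}\iff\text{metric regularity}\implies\text{strong subregularity}\implies\text{subregularity}.$$
It is also observed in [3] that subregularity does not imply strong subregularity, and that, in contrast with the Robinson–Ursescu theorem, solvability for all nearby tilts does not imply metric regularity.

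We ask how far these failures can go. Suppose that every tilted problem is solvable. On which sets of tilts can the four properties hold?

Some restrictions are known. By Alexandrov's theorem (see [5]), applied to the conjugate $f^*$, almost every tilt is strongly subregular; see [8] for a related generic property. The strongly subregular tilts are the *Lipschitz smooth points* of $f^*$ studied in [10, 14]. The tilts with more than one solution are understood completely: by results of Zajíček [20] and Pavlica [15], they form an arbitrary $F_\sigma$ set that can be covered by countably many graphs of differences of convex functions. For strong subregularity on the line, the answer comes from a classical theorem of Jarník, later refined by Zahorski [19].

**Theorem 1.1 ([11]).** *For every $G_\delta$ set $E\subset\mathbb{R}$ of measure zero there is a continuous increasing function whose derivative is $+\infty$ on $E$ and whose Dini derivatives are finite outside $E$.*

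We solve the problem in every finite dimension, for all four properties simultaneously. Theorem 3.5 shows that, apart from the implications above, there are exactly three restrictions:

* The subregular tilts with a $k$-dimensional solution set form a countable union of compact subsets of $C^{1,1}$ manifolds of codimension $k$.
* Almost every tilt is strongly subregular.
* The metrically regular tilts form an open set, which is dense in the interior of the set of subregular tilts.

In particular, every null $G_\delta$ set is the exact set of tilts at which some strictly convex function with Lipschitz gradient loses quadratic growth. To our knowledge, this special case is already new for $n\ge2$.

The one-dimensional construction integrates a density that is large on $E$. This is not available in higher dimensions, where a Hessian cannot be prescribed and null sets have a much richer geometry (see [2]). Brenier's theorem [6] readily gives a convex function whose exceptional set *contains* a given null set, and we claim no novelty for that. However, a transport potential may have further singularities, whereas we need quadratic growth at every remaining tilt. Our main tool, Lemma 3.6, addresses this point. For any bounded set of small measure, it provides a convex function with small gradient and *bounded* Hessian whose Laplacian is at least one almost everywhere on the set.

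Our results are finite dimensional. In a separable Hilbert space, a continuous convex function is still twice Gâteaux differentiable on a dense set [18], but its Lipschitz smooth points may form a Gaussian null set [13].

Section 2 fixes the terminology. Section 3 contains the characterization of the sets of tilts and its consequences. Section 4 treats the corresponding question for the minimizers, where no restriction on measure remains.

## 2. Background material

We write $\mathbb{B}$ for the closed Euclidean unit ball, $\lambda$ for Lebesgue measure, $d(x,C)$ for the distance from $x$ to $C$, and $\sigma_C$ for the support function of $C$. We put $q(v):=\frac12\|v\|^2$. If $B$ is an open ball, $2B$ is the *closed* concentric ball of twice the radius.

A mapping is $C^{1,1}$ if its derivative is Lipschitz. A *$C^{1,1}$ manifold of codimension $k$* means a set
$$\{v \mid h(v)=0,\ \operatorname{rank}Dh(v)=k\},$$
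where $h:\mathbb{R}^n\to\mathbb{R}^k$ is $C^{1,1}$. For $k=0$ this is $\mathbb{R}^n$. Countable families may be finite or empty.

**Definition 2.1.** Let $F:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ and $\bar v\in F(\bar x)$, and consider the inequality
$$d(x,F^{-1}(v))\le\kappa\, d(v,F(x)). \tag{1}$$
At $\bar x$ for $\bar v$, the mapping $F$ is called

* *(metrically) subregular* if, for some $\kappa>0$, (1) holds for $v=\bar v$ and all $x$ near $\bar x$;
* *strongly subregular* if it is subregular and $\bar x$ is isolated in $F^{-1}(\bar v)$;
* *metrically regular* if, for some $\kappa>0$, (1) holds for all $(x,v)$ near $(\bar x,\bar v)$;
* *strongly regular* if the graph of $F^{-1}$ coincides near $(\bar v,\bar x)$ with that of a Lipschitz function defined around $\bar v$.

Metric regularity of $F$ is equivalent to the Aubin property of $F^{-1}$ [16, Theorem 9.43]. In particular, it holds when $F^{-1}$ is Lipschitz near $\bar v$ for the Hausdorff distance.

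**Theorem 2.2 ([3, Theorem 3.3 and Proposition 3.8]).** *Let $f\in\Gamma(\mathbb{R}^n)$ and $\bar v\in\partial f(\bar x)$. Subregularity of $\partial f$ at $\bar x$ for $\bar v$ is equivalent to the existence of $c>0$ such that*
$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle+c\,d^2(x,S(\bar v))\quad\text{for all } x \text{ near }\bar x. \tag{2}$$
*Metric regularity and strong regularity of $\partial f$ at $\bar x$ for $\bar v$ are equivalent.*

Let $\Gamma_s(\mathbb{R}^n)$ consist of those $f\in\Gamma(\mathbb{R}^n)$ for which $\partial f$ is surjective. Equivalently, $\varphi:=f^*$ is finite everywhere. In this case $S=\partial\varphi$ is monotone, locally bounded and upper semicontinuous, with nonempty compact convex values. Moreover, $\sigma_{S(v)}$ is the directional derivative of $\varphi$ at $v$.

**Definition 2.3.** For $f\in\Gamma_s(\mathbb{R}^n)$ and $0\le k\le n$, set
$$\begin{aligned}
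T(f)&:=\{v\mid \partial f\text{ is subregular at every }x\in S(v)\text{ for }v\},\\
T_k(f)&:=\{v\in T(f)\mid \dim S(v)=k\},\\
R(f)&:=\{v\mid \partial f\text{ is metrically regular at every }x\in S(v)\text{ for }v\}.
\end{aligned}$$

Since $S(v)$ is convex, $T_0(f)$ is the set of strongly subregular tilts. By Theorem 2.2, $R(f)$ is also the set of strongly regular tilts.

## 3. Characterization of the sets of regular tilts

Besides Alexandrov's theorem, which says that a finite convex function has a second-order expansion almost everywhere, we use the following classical results.

**Theorem 3.1 (Brenier [6]).** *Let $\mu$ and $\nu$ be compactly supported probability measures on $\mathbb{R}^n$, with $\mu$ absolutely continuous and $\nu$ supported in $r\mathbb{B}$. There is an $r$-Lipschitz convex function $u:\mathbb{R}^n\to\mathbb{R}$ whose gradient pushes $\mu$ forward to $\nu$.*

The global Lipschitz bound is obtained by replacing a Brenier potential with the supremum of its tangent affine functions whose slopes lie in $r\mathbb{B}$.

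**Theorem 3.2 (Whitney–Glaeser; see [17, Chapter VI]).** *Let $L\subset\mathbb{R}^n$ be compact and let $\xi:L\to\mathbb{R}^n$ be Lipschitz. Suppose that $|\langle\xi(v),v'-v\rangle|\le M\|v'-v\|^2$ for some $M$ and all $v,v'\in L$. Then there is a $C^{1,1}$ function $h$ on $\mathbb{R}^n$ with $h=0$ and $\nabla h=\xi$ on $L$.*

**Lemma 3.3.** *Let $w:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ be lower semicontinuous, with $w(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, and suppose that its convex envelope $\hat w$ is finite. Then each $v$ is a finite convex combination $\sum t_iv_i$, with $t_i>0$, such that $\hat w(v)=\sum t_iw(v_i)$. If $\hat w(v)<w(v)$, then $\hat w$ is affine on a nondegenerate segment centered at $v$.*

**Proof.** The first assertion is [16, Corollary 3.47]. An affine function supporting $\hat w$ at $v$ must then agree with $\hat w$ at each $v_i$, and hence on their convex hull. If $\hat w(v)<w(v)$, this hull is not a point, and $v$ lies in its relative interior. □

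For $f\in\Gamma_s(\mathbb{R}^n)$ and an integer $\kappa\ge1$, define
$$C_\kappa:=\{v\mid S(u)\subset S(v)+\kappa\|u-v\|\mathbb{B}\ \text{ whenever }\|u-v\|<1\}.$$
The next lemma expresses regularity in terms of $\varphi=f^*$. It is essentially a dual form of results in [3, 21].

**Lemma 3.4.** *Let $f\in\Gamma_s(\mathbb{R}^n)$.*

*(i) Each $C_\kappa$ is closed, and $T(f)=\bigcup_\kappa C_\kappa$.*

*(ii) A tilt $v$ belongs to $T(f)$ if and only if, for some $C\ge0$ and all small $w$,*
$$\varphi(v+w)\le\varphi(v)+\sigma_{S(v)}(w)+C\|w\|^2. \tag{3}$$
*If (3) holds for all $w$, then $v\in C_\kappa$ whenever $\kappa\ge4C$.*

*(iii) A tilt $v$ belongs to $R(f)$ if and only if $S$ is single-valued and Lipschitz near $v$. Moreover, $\operatorname{int}C_\kappa\subset R(f)$.*

**Proof.** (i) Let $v_j\in C_\kappa$ converge to $v$, and let $\|u-v\|<1$ and $\varepsilon>0$. For large $j$, upper semicontinuity gives
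$$S(u)\subset S(v_j)+\kappa\|u-v_j\|\mathbb{B}\subset S(v)+(\kappa\|u-v\|+\varepsilon)\mathbb{B}.$$
Thus $v\in C_\kappa$.

If $v\in T(f)$, compactness shows that (1), with $F=\partial f$, holds with a single constant for all $x$ in a neighborhood of $S(v)$. This neighborhood contains $S(u)$ for $u$ near $v$, so the inclusion defining $C_\kappa$ holds for such $u$. By local boundedness it holds for all $\|u-v\|<1$ after increasing $\kappa$.

Conversely, let $v\in C_\kappa$, $d(x,S(v))\le1$ and $u\in\partial f(x)$. Then $d(x,S(v))\le\kappa\|u-v\|$, by definition if $\|u-v\|<1$ and trivially otherwise. Hence $v\in T(f)$.

(ii) If $v\in C_\kappa$, $\|w\|<1$ and $y\in S(v+w)$, then
$$\varphi(v+w)-\varphi(v)\le\langle y,w\rangle\le\sigma_{S(v)}(w)+\kappa\|w\|^2.$$
Conversely, assume (3) and let $y\in S(v+w)\setminus S(v)$. Let $p$ be the projection of $y$ onto $S(v)$, and put $e:=(y-p)/\|y-p\|$ and $z:=w+\|w\|e$. Then $\sigma_{S(v)}(e)=\langle p,e\rangle$. The subgradient inequality and (3) at $z$ give, respectively,
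$$\begin{aligned}
\varphi(v+z)&\ge\varphi(v)+\sigma_{S(v)}(w)+\|w\|\langle y,e\rangle,\\
\varphi(v+z)&\le\varphi(v)+\sigma_{S(v)}(w)+\|w\|\langle p,e\rangle+4C\|w\|^2.
\end{aligned}$$
Therefore $\|y-p\|\le4C\|w\|$. Together with local boundedness, this proves both assertions.

(iii) If $v\in R(f)$, Theorem 2.2 provides a single-valued Lipschitz localization of $S$. Since the values of $S$ are convex, $S$ coincides with this localization near $v$. The converse is immediate. Finally, $S$ is locally Lipschitz for the Hausdorff distance on $\operatorname{int}C_\kappa$, which gives metric regularity there. □

We can now state the main result.

**Theorem 3.5.** *Let $T_0,\dots,T_n$ be pairwise disjoint subsets of $\mathbb{R}^n$ with union $T$, and let $R\subset T_0$. There exists $f\in\Gamma_s(\mathbb{R}^n)$ with*
$$R(f)=R\quad\text{and}\quad T_k(f)=T_k\quad(0\le k\le n)$$
*if and only if the following conditions hold:*

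*(A) each $T_k$ is a countable union of compact sets, each contained in a $C^{1,1}$ manifold of codimension $k$;*

*(B) $\lambda(\mathbb{R}^n\setminus T_0)=0$;*

*(C) $R$ is open and $\operatorname{int}T\subset\operatorname{cl}R$.*

*In that case $f$ can be chosen finite and $C^{1,1}$, with $S(v)$ a singleton for every $v\notin T$.*

For $k=0$, condition (A) just says that $T_0$ is an $F_\sigma$ set.

**Proof of necessity.** Condition (B) follows from Alexandrov's theorem and Lemma 3.4(ii). The set $R(f)$ is open by Lemma 3.4(iii). By Baire's theorem, every nonempty open subset of $T(f)=\bigcup C_\kappa$ meets the interior of some $C_\kappa$, and hence meets $R(f)$. This proves (C).

To prove (A), fix $\kappa$. If $v,v'\in C_\kappa$ and $\|v-v'\|<1$, the Hausdorff distance between $S(v)$ and $S(v')$ is at most $\kappa\|v-v'\|$. Consequently $\dim S(\cdot)$ is lower semicontinuous on $C_\kappa$. The set $C_\kappa\cap T_k(f)$ is therefore a difference of two closed sets, and so is $\sigma$-compact. It remains to show that, for $k\ge1$, it lies in a $C^{1,1}$ manifold of codimension $k$ near each of its points $v_0$.

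Take $v,v'$ as above and $x,y\in S(v)$. Choose $x'\in S(v')$ with $\|x'-x\|\le\kappa\|v'-v\|$. Monotonicity gives $\langle x'-y,v'-v\rangle\ge0$. Using the same argument with $x$ and $y$ exchanged, we obtain
$$|\langle x-y,v'-v\rangle|\le\kappa\|v'-v\|^2. \tag{4}$$

We now use generalized Steiner points, as in [7]. For a smooth compactly supported probability density $\rho$ and a nonempty compact convex set $K$, put
$$s_\rho(K):=\int\rho\,\nabla\sigma_K\,d\lambda=-\int\sigma_K\,\nabla\rho\,d\lambda.$$
The first formula shows that $s_\rho(K)\in K$. The second shows that $s_\rho$ is Lipschitz for the Hausdorff distance.

These points affinely span $K$. Indeed, if $\langle e,s_\rho(K)\rangle=c$ for all $\rho$, then $\langle e,\nabla\sigma_K\rangle=c$ almost everywhere. It follows that $\sigma_K(\pm e)=\pm c$, so $\langle e,\cdot\rangle=c$ on $K$.

We may thus choose $\rho_0,\dots,\rho_k$ so that the vectors
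$$\xi_i(v):=s_{\rho_i}(S(v))-s_{\rho_0}(S(v)),\qquad 1\le i\le k,$$
are linearly independent at $v_0$. Let $L$ be the intersection of $C_\kappa$ with a small closed ball around $v_0$. On $L$ the $\xi_i$ are Lipschitz and linearly independent. By (4) and Theorem 3.2, there are $C^{1,1}$ functions $h_i$ with $h_i=0$ and $\nabla h_i=\xi_i$ on $L$. The mapping $(h_1,\dots,h_k)$ defines the required manifold. □

The converse rests on the next lemma. Its proof replaces a transport potential by the lower envelope of the paraboloids of unit curvature lying above it. The regularity of such envelopes is well known (compare [5, 12]). What matters here is that the envelope retains a definite amount of curvature on the given set.

**Lemma 3.6.** *Let $G\subset\mathbb{R}^n$ be a bounded Borel set of positive measure, and define $r>0$ by $\lambda(r\mathbb{B})=2^n\lambda(G)$. There is a convex function $\psi$ on $\mathbb{R}^n$ with $1$-Lipschitz gradient such that*
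$$\|\nabla\psi\|\le r\ \text{ on }\mathbb{R}^n,\qquad \Delta\psi\ge1\ \text{ almost everywhere on }G.$$

**Proof.** Let $\mu$ and $\nu$ be the uniform probability measures on $G$ and $r\mathbb{B}$, and take $u$ from Theorem 3.1. Set
$$w:=q-u,\qquad\psi:=q-\hat w.$$
Then $\psi\ge u$. Write $v=\sum t_iv_i$ as in Lemma 3.3. Since $u$ is convex, for every $h$ we have
$$\hat w(v+h)+\hat w(v-h)\le\sum t_i\bigl(w(v_i+h)+w(v_i-h)\bigr)\le2\hat w(v)+\|h\|^2.$$
Thus the continuous function $\psi$ is convex. As $q-\psi$ is also convex, $\psi$ is differentiable and $\nabla\psi$ is $1$-Lipschitz.

For fixed $v$ and all $y$,
$$u(y)\le u(v)+r\|y-v\|\le u(v)+\tfrac12r^2+q(y-v).$$
Hence the affine function $y\mapsto q(y)-q(y-v)-u(v)-\frac12r^2$ lies below $w$, and therefore below $\hat w$. At $y=v$ this gives $\psi(v)\le u(v)+\frac12r^2$. So the convex function $\psi$ is bounded above by a constant plus $r\|\cdot\|$, which implies $\|\nabla\psi\|\le r$.

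Let $A$ be a compact subset of $G\cap\{\psi=u\}$. At each point of $A$, the convex function $u$ is touched from above by $\psi$, so it is differentiable there and $\nabla u=\nabla\psi$. A $1$-Lipschitz map does not increase Lebesgue measure. Consequently
$$\mu(A)\le\nu(\nabla\psi(A))\le\frac{\lambda(A)}{2^n\lambda(G)}=2^{-n}\mu(A),$$
and $\mu(A)=0$. It follows that $\hat w<w$ almost everywhere on $G$.

Consider a point at which $\hat w<w$ and $\nabla\psi$ is differentiable. By Lemma 3.3, $\hat w$ is affine there along some unit direction $e$, so $\langle\nabla^2\psi\, e,e\rangle=1$. Since $\nabla^2\psi$ is positive semidefinite, its trace is at least one. Rademacher's theorem completes the proof. □

**Remark 3.7.** The order $\lambda(G)^{1/n}$ of the gradient bound is optimal. If $G$ is a ball of radius $t$, the lemma gives $r=2t$, while the divergence theorem forces $\sup\|\nabla\psi\|\ge t/n$.

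**Lemma 3.8.** *Let $B$ be an open ball, let $N\subset B$ be a null set, and let $M,\eta>0$. There are a $C^{1,1}$ function $u$ supported in $2B$ and an open set $G$ with $N\subset G\subset B$ such that*
$$|u|\le\eta,\qquad\|\nabla u\|\le\eta,\qquad u+\eta q\text{ is convex},\qquad\Delta u\ge M\text{ a.e. on }G.$$

**Proof.** Fix a smooth function $\chi$ with values in $[0,1]$, supported in $2B$ and equal to $1$ on $B$. Choose a nonempty open set $G$ with $N\subset G\subset B$. Take $\psi$ and $r$ from Lemma 3.6, normalize $\psi$ to vanish at the center of $B$, and put $u:=M\chi\psi$. Then $\Delta u\ge M$ almost everywhere on $G$, and
$$\nabla^2u=M\bigl(\chi\nabla^2\psi+\nabla\chi\otimes\nabla\psi+\nabla\psi\otimes\nabla\chi+\psi\nabla^2\chi\bigr)\quad\text{a.e.}$$
The first term is positive semidefinite. The other terms, as well as $u$ and $\nabla u$, are bounded by $CMr$, where $C$ depends only on $B$ and $\chi$. Since $N$ is null, $G$ can be chosen to make $r$ arbitrarily small. □

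The next proposition produces the failures of subregularity and of metric regularity. Inequalities for Laplacians are understood in the sense of distributions.

**Proposition 3.9.** *Let $E$ be a null $G_\delta$ set, and let $F\supset E$ be a closed set with $\operatorname{int}F\subset\operatorname{cl}E$. There is a Lipschitz $C^1$ function $\alpha$ on $\mathbb{R}^n$ such that $\alpha+\frac14q$ is convex and:*

*(a) if $v\notin E$, then $\alpha(v+w)=\alpha(v)+\langle\nabla\alpha(v),w\rangle+O(\|w\|^2)$;*

*(b) if $v\notin F$, then $\alpha$ is $C^{1,1}$ near $v$;*

*(c) if $v\in E$ and $M>0$, then $\Delta\alpha\ge M$ on some neighborhood of $v$;*

*(d) if $v\in F$ and $M>0$, then every neighborhood of $v$ contains a nonempty open set on which $\Delta\alpha\ge M$.*

**Proof.** Write $E=\bigcap_{k\ge1}U_k$ with $U_1\supset U_2\supset\cdots$ open, and put $U_0:=\mathbb{R}^n\setminus F$. We choose triples $(B,N,M)$ in generations $k\ge0$.

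For $k\ge1$, cover $U_k$ by countably many open balls $B$ of radius at most $1/k$, so that the balls $2B$ lie in $U_k$ and form a locally finite family in $U_k$. Keep only the balls $B$ that meet $E$. To each of them attach $N:=E\cap B$ and $M:=k+n$.

Generation $0$ is empty if the boundary of $F$ is empty. Otherwise, take a sequence $(b_j)$ that is dense in this boundary and repeats each of its terms infinitely often. Choose $a_j\notin F$ with $\|a_j-b_j\|<1/j$. The $j$th triple consists of the open ball with center $a_j$ and radius $d(a_j,F)/4$, the set $\{a_j\}$, and the number $j+n$. The doubled balls lie in $U_0$ and form a locally finite family there, because $d(a_j,F)\to0$.

Enumerate all triples as $(B_m,N_m,M_m)$, $m\ge1$. If the $m$th triple has generation $k$, let $\delta_m\in(0,\infty]$ be the distance between $2B_m$ and $\mathbb{R}^n\setminus U_k$. Apply Lemma 3.8 with
$$\eta_m:=2^{-m-2}\min\{1,\delta_m^2\}$$
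to obtain $u_m$ and $G_m$, and set $\alpha:=\sum_m u_m$.

This series and the series of gradients converge uniformly. Hence $\alpha$ is Lipschitz and $C^1$, and $\alpha+\frac14q$ is convex. Each function $\alpha-u_m+\frac14q$ is convex as well, so
$$\Delta\alpha\ge M_m-n\quad\text{on }G_m.$$
Every point of $E$ lies in a set $G_m$ of each generation $k\ge1$, which proves (c). Assertion (d) follows from (c) on $\operatorname{int}F\subset\operatorname{cl}E$, and from the choice of the $a_j$ on the boundary of $F$.

To prove (a), let $v\notin E$. If $v\notin U_k$, every term of generation $k$ satisfies
$$|u_m(y)|\le2^{-m}\|y-v\|^2\quad\text{for all }y.$$
All such terms together contribute at most $\|y-v\|^2$ in absolute value. There are only finitely many $k$ with $v\in U_k$. For each of them, only finitely many terms are nonzero near $v$, and these terms are $C^{1,1}$. This proves (a).

Finally, let $v\notin F$ and $\delta:=\min\{1,d(v,F)\}$. Suppose that a ball $B$ of generation $k\ge1$ is such that $2B$ meets $v+\frac\delta2\mathbb{B}$. Since $B$ meets $F$, its radius is at least $\delta/6$. Thus $k\le6/\delta$, and the center of $B$ lies in the compact set
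$$\{y\mid\|y-v\|\le3,\ d(y,\mathbb{R}^n\setminus U_k)\ge\delta/3\}\subset U_k.$$
By local finiteness there are only finitely many such balls. Generation $0$ is also locally finite at $v$. Hence $\alpha$ is a finite sum of $C^{1,1}$ functions near $v$, which proves (b). □

We next create solution sets of the required dimensions while preserving subregularity.

**Proposition 3.10.** *Let $T_0,\dots,T_n$ be pairwise disjoint sets satisfying (A), and let $R\subset T_0$ be open. There is a Lipschitz function $\beta$ on $\mathbb{R}^n$ such that $\beta+\frac14q$ is convex and:*

*(a) $\beta$ is differentiable at every point outside $T_1\cup\dots\cup T_n$;*

*(b) for $0\le k\le n$ and $v\in T_k$, there are a vector $p$ and a linear map $A$ of rank $k$ with*
$$\beta(v+w)=\beta(v)+\langle p,w\rangle+\|Aw\|+O(\|w\|^2);$$

*(c) each point of $R$ has a neighborhood $V$ and a constant $C$ such that*
$$\beta(v+w)\le\beta(v)+\langle\nabla\beta(v),w\rangle+C\|w\|^2\quad\text{for all }v\in V,\ w\in\mathbb{R}^n.$$

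**Proof.** Write $T_1\cup\dots\cup T_n=\bigcup_jK_j$, where $K_j\subset T_{k_j}$ is nonempty and compact, and where a $C^{1,1}$ mapping $h_j:\mathbb{R}^n\to\mathbb{R}^{k_j}$ satisfies $h_j=0$ and $\operatorname{rank}Dh_j=k_j$ on $K_j$. After multiplying by a cutoff function, we may assume that $h_j$ has compact support.

Put $d_1:=1$ and $d_j:=d(\cdot,K_1\cup\dots\cup K_{j-1})$ for $j\ge2$. The compact sets
$$\{v\in K_j\mid2^i\le d_j(v)\le2^{i+1}\},\qquad j\ge1,\ i\in\mathbb{Z},$$
have the same union as the $K_j$. Two of them can meet only if they have the same $j$ and their indices $i$ differ by at most one. Enumerate the nonempty ones as $L_m$, and let $j(m)$ be the corresponding index $j$.

Choose a smooth function $b_m\ge0$ that vanishes exactly on $L_m$ and equals $1$ outside a compact set. Define
$$\omega_m:=\bigl(\|h_{j(m)}\|^2+b_m^2\bigr)^{1/2}=\max_{\|\zeta\|\le1}\bigl\langle\zeta,(h_{j(m)},b_m)\bigr\rangle.$$
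This function is bounded and Lipschitz. By the second formula, it becomes convex after adding a multiple of $q$. It is locally $C^{1,1}$ outside $L_m$. Since $b_m$ and $\nabla b_m$ vanish on $L_m$,
$$\omega_m(v+w)=\|Dh_{j(m)}(v)w\|+O(\|w\|^2)\quad\text{for }v\in L_m. \tag{5}$$
For each compact set $Q$ disjoint from $L_m$, there is a constant $C_m(Q)$ such that
$$|\omega_m(v+w)-\omega_m(v)-\langle\nabla\omega_m(v),w\rangle|\le C_m(Q)\|w\|^2\quad(v\in Q,\ w\in\mathbb{R}^n). \tag{6}$$
Indeed, local $C^{1,1}$ regularity handles small $w$, and the Lipschitz property handles the rest.

Let $(Q_l)$ be a list consisting of all the $L_m$, countably many compact sets with union $T_0$, and all closed balls in $R$ with rational center and radius. Each $Q_l$ meets at most three of the $L_m$. Choose $\varepsilon_m>0$ so small that:

* the supremum and the Lipschitz constant of $\varepsilon_m\omega_m$ are at most $2^{-m}$;
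* $\varepsilon_m\omega_m+2^{-m-2}q$ is convex;
* $\varepsilon_mC_m(Q_l)\le2^{-m}$ whenever $l\le m$ and $Q_l\cap L_m=\emptyset$.

Set $\beta:=\sum_m\varepsilon_m\omega_m$. Then $\beta$ is Lipschitz and $\beta+\frac14q$ is convex. Assertion (a) holds because every term is differentiable at the points in question and the Lipschitz constants are summable.

Let $v\in T_k$, and choose $l$ with $v\in Q_l$. For all but finitely many $m$, we have $m\ge l$ and $Q_l\cap L_m=\emptyset$. By (6), the sum of the corresponding terms at $v+w$ is affine in $w$ up to an error of at most $\|w\|^2$. Among the remaining terms, those with $v\notin L_m$ are $C^{1,1}$ near $v$. If $k=0$, no other terms occur. If $k\ge1$, there are one or two indices $m$ with $v\in L_m$, and they have the same $j=j(m)$, with $k_j=k$. By (5), assertion (b) holds with $A$ a positive multiple of $Dh_j(v)$.

A ball $Q_l\subset R$ meets no $L_m$. Summing (6) over $m$, with weights $\varepsilon_m$, on such a ball proves (c). □

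**Proof of sufficiency in Theorem 3.5.** Put $E:=\mathbb{R}^n\setminus T$ and $F:=\mathbb{R}^n\setminus R$. By (A) and (B), $E$ is a null $G_\delta$ set. By (C), $F$ is closed and $\operatorname{int}F\subset\operatorname{cl}E$. Take $\alpha$ and $\beta$ from Propositions 3.9 and 3.10, and set
$$\varphi:=q+\alpha+\beta,\qquad f:=\varphi^*.$$
The function $\varphi$ is finite and $\varphi-\frac12q$ is convex. Hence $f\in\Gamma_s(\mathbb{R}^n)$, and $f$ is finite with $2$-Lipschitz gradient. Moreover, $\Delta\varphi\ge\Delta\alpha$, since $q+\beta$ is convex.

If $v\in T_k$, the two propositions give
$$\varphi(v+w)=\varphi(v)+\langle p,w\rangle+\|Aw\|+O(\|w\|^2)$$
for some vector $p$ and some $A$ of rank $k$. Thus $S(v)$ is a $k$-dimensional ellipsoid with support function $\langle p,\cdot\rangle+\|A\cdot\|$, and (3) holds. Therefore $v\in T_k(f)$.

If $v\in E$, then $\varphi$ is differentiable at $v$, so $S(v)$ is a singleton. For each $M$, Proposition 3.9(c) shows that $\varphi-\frac M{2n}\|\cdot-v\|^2$ is subharmonic near $v$. Hence, for small $t$, the mean of
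$$\varphi(v+w)-\varphi(v)-\langle\nabla\varphi(v),w\rangle$$
over the sphere $\|w\|=t$ is at least $Mt^2/(2n)$. Since $M$ is arbitrary, (3) fails and $v\notin T(f)$. We conclude that $T_k(f)=T_k$ for all $k$.

Let $v\in R$. The function $\alpha$ is globally Lipschitz and is $C^{1,1}$ near $v$. Together with Proposition 3.10(c), this shows that (3) holds for all $w$, with a single constant, at all points near $v$. Thus $v\in\operatorname{int}C_\kappa\subset R(f)$ for some $\kappa$.

If $v\notin R$, Proposition 3.9(d) shows that $\varphi$ is not $C^{1,1}$ on any neighborhood of $v$. By Lemma 3.4(iii), $v\notin R(f)$. □

We single out two consequences. The first shows that, for the exceptional set of quadratic growth, Alexandrov's theorem cannot be improved.

**Corollary 3.11.** *For $E\subset\mathbb{R}^n$, the following are equivalent:*

*(i) $E$ is a $G_\delta$ set of measure zero;*

*(ii) $E=\mathbb{R}^n\setminus T(f)$ for some $f\in\Gamma_s(\mathbb{R}^n)$;*

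*(iii) $E=\mathbb{R}^n\setminus T_0(f)$ for some $f\in\Gamma_s(\mathbb{R}^n)$;*

*(iv) there is a strictly convex $C^{1,1}$ function $f\in\Gamma_s(\mathbb{R}^n)$ such that $f-\langle v,\cdot\rangle$ grows quadratically near its minimizer exactly when $v\notin E$.*

**Proof.** Assuming (i), apply Theorem 3.5 with $T_0=\mathbb{R}^n\setminus E$, $R=\operatorname{int}T_0$ and $T_k=\emptyset$ for $k\ge1$. All values of $S$ are then singletons, so $f$ is strictly convex, and (iv) follows from Theorem 2.2. By the same theorem, (iv) implies (ii) and (iii). Each of these implies (i), by (A) and (B). □

The second describes what remains possible when quadratic growth never fails.

**Corollary 3.12.** *(i) A set $N$ equals $\{v\mid S(v)\text{ is not a singleton}\}$ for some $f\in\Gamma_s(\mathbb{R}^n)$ with $T(f)=\mathbb{R}^n$ if and only if it is both a $G_\delta$ set and a countable union of compact subsets of $C^{1,1}$ manifolds of codimension one.*

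*(ii) A set equals $R(f)$ for some $f\in\Gamma_s(\mathbb{R}^n)$ with $T_0(f)=\mathbb{R}^n$ if and only if it is open and dense.*

**Proof.** Necessity in (i) follows from (A). Conversely, such a set $N$ is null and meager, and a meager $G_\delta$ set is nowhere dense. So Theorem 3.5 applies with $T_1=N$, $T_0=\mathbb{R}^n\setminus N$ and $R=\mathbb{R}^n\setminus\operatorname{cl}N$. Part (ii) is the case $T_0=\mathbb{R}^n$ of that theorem. □

**Remark 3.13.** The class $C^{1,1}$ in (A) cannot be replaced by $C^2$. Indeed, a compact planar $C^{1,1}$ arc with no $C^2$ subarc is admissible in Corollary 3.12(i), and Baire's theorem shows that countably many $C^2$ curves cannot cover it. This should be compared with Alberti's theorem [1], which covers the singular sets of a convex function by $C^2$ manifolds up to sets of zero Hausdorff measure in the relevant dimension.

In the other direction, let $N\subset\mathbb{R}^2$ be the graph of a $C^1$ convex function on $[0,1]$ whose derivative is Lipschitz on no interval. By [15], $N$ is the set of tilts with multiple solutions for some $f\in\Gamma_s(\mathbb{R}^2)$. No subarc of $N$ lies in a $C^{1,1}$ curve. Hence (A) forces subregularity to fail on a residual subset of $N$, for every such $f$.

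## 4. Characterization of the sets of regular minimizers

For a finite strictly convex function $f\in\Gamma_s(\mathbb{R}^n)$, subregularity and strong subregularity of $\partial f$ coincide. Put
$$P(f):=\{x\mid\partial f\text{ is subregular at }x\text{ for some }v\in\partial f(x)\}.$$
Although almost every tilt has its minimizer in $P(f)$, this set obeys only topological restrictions.

**Theorem 4.1.** *A set $P\subset\mathbb{R}^n$ equals $P(f)$ for some finite strictly convex $f\in\Gamma_s(\mathbb{R}^n)$ if and only if it is a dense $F_\sigma$ set. In that case $f$ can be chosen so that $\partial f$ is subregular at each $x\in P$ for every $v\in\partial f(x)$.*

The construction repeatedly interpolates a convex function at points of $P$.

**Lemma 4.2.** *Let $P$ be dense, let $Y\subset P$ be nonempty and closed, and let $p$ be finite and strongly convex. Let $\tau:\mathbb{R}^n\setminus Y\to(0,\infty)$ be locally bounded away from zero. There are a closed set $Z$ with $Y\subset Z\subset P$ and a convex function $g$ such that*

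* *$g=p$ on $Y$, and $p\le g\le p+\tau$ outside $Y$;*
* *every $x\notin Z$ is the center of a nondegenerate segment on which $g$ is affine.*

**Proof.** Each $x\notin Y$ lies in the interior of a simplex with vertices in $P$ and diameter at most $\frac12\min\{1,d(x,Y)\}$, on which the oscillation of $p$ is at most the infimum of $\tau$. Cover each compact set
$$\{x\mid2^i\le d(x,Y)\le2^{i+1},\ l\le\|x\|\le l+1\},\qquad i\in\mathbb{Z},\ l=0,1,\dots,$$
by finitely many of the simplices attached to its points. The resulting family is locally finite outside $Y$. Hence the union $Z$ of $Y$ and all the vertices is closed.

Let $g$ be the convex envelope of the function equal to $p$ on $Z$ and to $\infty$ elsewhere. Then $g\ge p$, with equality on $Z$. On each chosen simplex, $g$ is at most the largest value of $p$ at the vertices, and so $g\le p+\tau$ there. The last assertion follows from Lemma 3.3. □

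**Proof of Theorem 4.1.** For $f$ as in the statement, $S$ is single-valued, continuous and surjective. Since $T_0(f)$ is dense and $\sigma$-compact, so is $P(f)=S(T_0(f))$.

Conversely, write $P=\bigcup_{j\ge1}K_j$ with $K_j$ nonempty and compact. We use the notation
$$D_hg(x):=g(x+h)+g(x-h)-2g(x).$$
Starting from $g_0:=0$ and $Z_0:=\emptyset$, we construct convex functions $g_j$, increasing closed sets $Z_j\subset P$, and positive functions $\theta_j$ on $\mathbb{R}^n\setminus Z_j$ that are locally bounded away from zero.

At step $j$, obtain $g_j$ and $Z_j$ from Lemma 4.2 with
$$Y=Z_{j-1}\cup K_j,\qquad p=g_{j-1}+2^{-j}q,\qquad\tau=4^{-j}\min\{1,d^2(\cdot,Y),\theta_1,\dots,\theta_{j-1}\}.$$
For $x\notin Z_j$, let $r_j(x)$ be the supremum of $\|h\|$ over all $h$ satisfying
$$0<\|h\|<\min\{1/j,\ d(x,Z_j)/2\},\qquad D_hg_j(x)<2^{-j}\|h\|^2. \tag{7}$$
The function $r_j$ is positive by Lemma 4.2. It is lower semicontinuous because the inequalities in (7) are strict. For $y\notin Z_j$, set
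$$\theta_j(y):=\tfrac14\inf\bigl\{r_j(x)^2\ \big|\ x\notin Z_j,\ \|x-y\|\le\min\{1,d(x,Z_j)/2\}\bigr\}.$$
The points $x$ in this infimum satisfy $\|x-y\|\le1$ and $d(x,Z_j)\ge\frac23d(y,Z_j)$. Hence $\theta_j$ is locally bounded away from zero, and the induction continues.

Put $f_j:=g_j+2^{-j}q$. Then $f_0=q$, and $f_j-f_{j-1}$ is the interpolation error $g_j-p$ of step $j$. So the $f_j$ converge uniformly to a finite convex function $f\ge q$. In particular $f\in\Gamma_s(\mathbb{R}^n)$. For $j\ge1$,
$$0\le f-f_j\le4^{-j}\min\{1,d^2(\cdot,Z_j)\},\qquad f-f_j\le4^{-j}\theta_j\ \text{ outside }Z_j. \tag{8}$$
If $h\ne0$, then $D_hf(x)\ge2^{-j}\|h\|^2-2\cdot4^{-j}>0$ for large $j$. Thus $f$ is strictly convex.

Let $x\in P$, and choose $j$ with $x\in Z_j$. By (8), $0\le f-f_j\le\|\cdot-x\|^2$, so $\partial f(x)=\partial f_j(x)$. For every $v$ in this set, the strong convexity of $f_j$ gives
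$$f(y)\ge f(x)+\langle v,y-x\rangle+2^{-j-1}\|y-x\|^2\quad\text{for all }y.$$
By Theorem 2.2, $\partial f$ is subregular at $x$ for $v$.

Now let $x\notin P$. For each $j$, choose $h_j$ satisfying (7) with $\|h_j\|>r_j(x)/2$. Then $x\pm h_j\notin Z_j$ and $\theta_j(x\pm h_j)\le\|h_j\|^2$. From (7) and (8),
$$D_{h_j}f(x)\le(2\cdot2^{-j}+2\cdot4^{-j})\|h_j\|^2,\qquad 0<\|h_j\|<1/j.$$
If (2) held at $x$ for some subgradient, we would have $D_hf(x)\ge2c\|h\|^2$ for all small $h$, a contradiction. Hence $x\notin P(f)$. □
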